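\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{bookmark}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Symmetric norms of power type as quantiles of linear combinations of dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, which symmetric norms on $\RR^n$ of power type, with exponents in $(2,\infty)$, give the order of magnitude of the quantiles of $|\sum a_iX_i|$ at tail probabilities between $\delta$ and $2\delta$, for some random vector $X$. No independence is assumed. The same norms arise from expected convex hulls of Poisson samples of mean size $1/\delta$. When $1/\delta$ is at most polynomial in $n$, such a norm is equivalent to the Orlicz norm with the same values on $\{0,1\}^n$. For $q>2$, the $\ell_q^n$ norm arises once $1/\delta$ is of order $n^{1-2/q}\ln n$, whereas the Lorentz norms $\ell_{q,r}^n$ with $r\neq q$ require $1/\delta\geq e^{cn}$. For non-negative variables and coefficients there are parallel results with exponents in $(1,\infty)$.
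\end{abstract}

\tableofcontents

\section{Introduction}

Fresen \cite[Section 3.2]{Fresen} studies the quantiles of $\ip{a}{X}=\sum_1^na_iX_i$ by comparing them to a norm in the variable $a$. Let $X^{(1)},X^{(2)},\ldots$ be independent copies of $X$, let $X^{(0)}=0$, and let $N$ be an independent Poisson variable with mean $1/\delta$. In the form that we use, the norm is
\begin{equation}\label{poisson}
[a]_\delta=\EE\max_{0\leq j\leq N}|\ip{a}{X^{(j)}}|=\int_0^\infty\left(1-\exp\left(-\delta^{-1}\PP\{|\ip{a}{X}|>t\}\right)\right)dt
\end{equation}
Up to a factor of $2$ this is the width in direction $a$ of the expected convex hull of the sample, see also \cite{FV}. Convexity turns an estimate for $a\in\{0,1\}^n$ into an estimate for all $a$. However, a bound by $|a|_q$ on $\{0,1\}^n$ becomes a bound by the Lorentz norm $\sum i^{-1+1/q}a_{[i]}$, where $(a_{[i]})$ is the non-increasing rearrangement of $(|a_i|)$, and this may exceed $|a|_q$ by a power of $\ln n$. For particular i.i.d. sequences with power-type tails, the $\ell_q^n$ norm is recovered in \cite[Section 3.4]{Fresen} by a further argument that uses the distribution.

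Could the Lorentz norm have been the right answer for some other random vector? More generally, which of the symmetric norms with given values on $\{0,1\}^n$ describe the quantiles of a random vector at a given level $\delta$? Every norm does so when $\delta\leq e^{-Cn}$, since we may take $X$ uniformly distributed on a net in the dual ball. The question concerns larger $\delta$.

For independent coordinates, Orlicz norms are known to appear in the study of expectations and moments \cite{BDC,GLSW,Latala}, and quantiles are estimated by Hitczenko and Montgomery-Smith \cite{HMS}. Without independence, the closest results that we know of describe the symmetric norms of the form $(\EE|\ip{a}{X}|^p)^{1/p}$. For $p>2$, Johnson, Maurey, Schechtman and Tzafriri \cite{JMST} show that these are equivalent to a multiple of $\max\{|a|_p,w|a|_2\}$, with constants depending on $p$. For $p=1$, Kwapie\'n and Sch\"utt \cite{KS} show that they are equivalent to averages of Orlicz norms, and Sch\"utt \cite{Schutt} identifies the Lorentz norms among them. These theorems treat a fixed function space. The norm (\ref{poisson}) passes from $L_1$ to $L_\infty$ as $\delta$ decreases, and we need constants that depend on neither $\delta$ nor $n$.

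We obtain the following for norms of power type, a class defined in Section \ref{main}.

\medskip

\noindent $i.$ A necessary and sufficient condition for the norm to arise at level $\delta$. The level must be below an explicit threshold. The norm is then unrestricted on the $m$ largest coordinates, where $m\ln(2en/m)\approx\ln(1/\delta)$, and must be an Orlicz norm on the rest.

\medskip

\noindent $ii.$ The order of magnitude of the least distortion with which a Lorentz norm can arise, for all $\delta\leq1/(11n)$.

\medskip

\noindent $iii.$ A reduction to the case of equal coefficients for exchangeable random variables, which yields the Orlicz norm in place of the Lorentz norm.

\section{Main results\label{main}}

We treat two settings together, distinguished by a parameter $\kappa$. In the \emph{signed case}, $\kappa=2$, and both $X$ and $a$ take values in $\RR^n$. In the \emph{positive case}, $\kappa=1$, and both take values in $[0,\infty)^n$. Throughout, $n\geq2$, $0<\delta\leq1/10$, and
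\[
\kappa<q\leq p<\infty
\]
Let $M:[0,\infty)\rightarrow[0,\infty)$ satisfy $M(0)=0$ and $M(1)=1$, with $M(s)/s^q$ non-decreasing and $M(s)/s^p$ non-increasing. The basic example is $M(s)=s^q$. Set
\[
|a|_M=\inf\left\{t>0:\sum_{i=1}^nM(|a_i|/t)\leq1\right\}\hspace{1.5cm}\varphi(x)=\frac{1}{M^{-1}(1/x)}
\]
A $\{0,1\}$-vector with $k$ non-zero coordinates has $|a|_M=\varphi(k)$, and
\begin{equation}\label{growth}
(k/l)^{1/p}\leq\varphi(k)/\varphi(l)\leq(k/l)^{1/q}\hspace{1.5cm}0<l\leq k
\end{equation}
A norm is \emph{symmetric} if it is invariant under permutations and sign changes of coordinates. It is of \emph{power type} if it agrees on $\{0,1\}^n$ with $|\cdot|_M$ for such a function $M$. A symmetric norm that agrees with $|\cdot|_M$ there only up to constants is equivalent to one that agrees exactly, namely $\max\{c\Vert a\Vert,\max_kk^{-1}\varphi(k)\sum_{i\leq k}a_{[i]}\}$.

Let $m=m(n,\delta)$ be the least integer in $[1,n]$ such that
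\begin{equation}\label{def m}
\left(\frac{m}{2en}\right)^m\leq\delta
\end{equation}
and let $m=n$ if there is none. Write $a^{\leq m}=(a_{[i]})_{i\leq m}$ and $a^{>m}=(a_{[i]})_{i>m}$, padded with zeros, and
\[
\Vert a\Vert_{(m)}=\Vert a^{\leq m}\Vert+|a^{>m}|_M
\]

\begin{theorem}\label{classification}
Let $\Vert\cdot\Vert$ be a symmetric norm on $\RR^n$ that agrees with $|\cdot|_M$ on $\{0,1\}^n$. If one of the following holds with a constant $D\geq1$, then all three hold with a constant depending only on $D$, $p$ and $q$.

\medskip

\noindent (A) There is a random vector $X$ such that for all $a$,
\begin{equation}\label{A}
\PP\left\{|\ip{a}{X}|>\Vert a\Vert\right\}\leq\delta\hspace{1.5cm}\PP\left\{|\ip{a}{X}|\geq D^{-1}\Vert a\Vert\right\}\geq2\delta
\end{equation}

\noindent (B) There is a random vector $X$ such that $D^{-1}\Vert a\Vert\leq[a]_\delta\leq\Vert a\Vert$ for all $a$.

\medskip

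\noindent (C) The level $\delta$ satisfies
\begin{equation}\label{level}
n\delta\left(\ln\delta^{-1}\right)^{\kappa-1}\leq D\varphi(n)^\kappa
\end{equation}
and for all $a$,
\begin{equation}\label{shape}
D^{-1}\Vert a\Vert_{(m)}\leq\Vert a\Vert\leq D\Vert a\Vert_{(m)}
\end{equation}
\end{theorem}

If $\delta\geq n^{-A}$ then $m\leq C_A$, and (\ref{shape}) says that $\Vert\cdot\Vert$ is equivalent to $|\cdot|_M$. Under (\ref{level}), the latter is realized by i.i.d. coordinates (Lemma \ref{iid}). So at polynomial levels, dependence produces no new norms of power type. For $\ell_q^n$, condition (\ref{shape}) always holds, and (\ref{level}) says that $1/\delta$ is at least of order $n^{1-2/q}\ln n$ in the signed case and $n^{1-1/q}$ in the positive case. The first of these is also the threshold in a different problem, the linear sketching of $\ell_q^n$ \cite{ANPW}.

For $1\leq r\leq\infty$, let $\Vert a\Vert_{q,r}$ be the $\ell_r^n$ norm of $(i^{1/q-1/r}a_{[i]})_1^n$. It is standard that this is equivalent to a symmetric norm, with constants depending on $q$ and $r$. On $\{0,1\}^n$ it is equivalent to $|\cdot|_q$.

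\begin{corollary}\label{lorentz}
Let $\kappa<q<\infty$, $1\leq r\leq\infty$ and $\delta\leq1/(11n)$. Up to factors depending only on $q$ and $r$, the infimum of all $D$ for which $\Vert\cdot\Vert_{q,r}$ satisfies (A) is
\[
\left[\ln\left(e+\frac{n}{\ln\delta^{-1}}\right)\right]^{|1/q-1/r|}
\]
\end{corollary}

For $r\neq q$, bounded distortion therefore requires $\delta\leq e^{-cn}$. Up to the value of $c$, this is the level at which every norm arises.

Call $X$ \emph{invariant} if its distribution is unchanged by permutations of coordinates and, in the signed case, by sign changes of coordinates. Write $S_k=X_1+\cdots+X_k$.

\begin{theorem}\label{reduction}
Let $X$ be invariant and suppose that
\begin{equation}\label{U}
\PP\left\{|S_k|>\varphi(k)\right\}\leq\delta\hspace{1.5cm}1\leq k\leq n
\end{equation}
Then for all $a$, with $C$ depending only on $p$ and $q$,
\[
\PP\left\{|\ip{a}{X}|>C\left(|a|_M+\varphi(m)|a|_\infty\right)\right\}\leq6\delta
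\]
\end{theorem}

For an infinite invariant sequence that satisfies (\ref{U}) for every $k$, we may take $n\geq1/\delta$. Then $m=1$ and the second term can be dropped.

\begin{remark}
Two distinct levels are needed in (\ref{A}). Suppose that with probability $\delta$, $X$ is a very large multiple of a Gaussian vector, and that otherwise it is uniform on a net in the dual ball. Then the quantile at the single level $\delta$ is equivalent to $\Vert\cdot\Vert$, whatever the norm.

In the signed case Theorem \ref{classification} is false for $1<q<2$. In that range $\Vert a\Vert_{q,1}$ is equivalent to $\EE|\ip{a}{Z}|$ for some $Z$ \cite{Schutt}, and (B) holds at every level with $X$ equal to $Z$ with probability $\delta$ and to $0$ otherwise. We make no claim for $q=\kappa$ or $p=\infty$. In particular we do not treat the norm $t|a|_2+e^{t^2/(2q)}|a|_q$ of \cite[Theorem 1]{Fresen} in dimensions where its first term can dominate.
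\end{remark}

\underline{Notation and conventions:} $C$ and $c$ are positive constants that may change from line to line. They depend only on $p$ and $q$ unless we say otherwise, and $\asymp$ means equality up to such constants. We write $T=\varphi(n)$ and $L=\ln\delta^{-1}$. By (\ref{growth}), $n^{1/p}\leq T\leq n^{1/q}$. The norm $\Vert\cdot\Vert$ is always as in Theorem \ref{classification}. We often use the bounds $a_{[i]}\leq\Vert a\Vert/\varphi(i)$ and $a_{[i]}\leq|a|_M/\varphi(i)$.

\section{Linear combinations of exchangeable random variables}

Call $X$ \emph{admissible} if it is invariant, satisfies (\ref{U}), and $|X|_\kappa\leq T$ almost surely. If $X$ is invariant and satisfies (\ref{U}), then
\begin{equation}\label{truncation}
X'=\tfrac15X\one_G\hspace{1cm}\text{where}\hspace{1cm}G=\{|X|_\kappa\leq5T\}
\end{equation}
is admissible.

\subsection{Conditioning on the order statistics}

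Let $X$ be invariant and let $y=(X_{[j]})_1^n$. We may assume that $X_i=\varepsilon_iy_{\pi(i)}$, where $y$, $\pi$ and $(\varepsilon_i)$ are independent and $\pi$ is a uniform random permutation. The $\varepsilon_i$ are i.i.d. symmetric signs in the signed case and equal $1$ in the positive case. At most $(|y|_\kappa/t)^\kappa$ entries of $y$ exceed $t$. So for admissible $X$ and $i\neq i'$,
\begin{eqnarray}
\PP\{|X_i|>t\mid y\}&\leq&n^{-1}(T/t)^\kappa\label{count}\\
\PP\{|X_i|>t,\ |X_{i'}|>t'\mid y\}&\leq&2\,\PP\{|X_i|>t\mid y\}\,\PP\{|X_{i'}|>t'\mid y\}\label{pairs}
\end{eqnarray}
where the factor $2$ bounds $n/(n-1)$. We also use
\begin{equation}\label{levy}
\PP\left\{\max_i|a_iX_i|>t\right\}\leq2\,\PP\{|\ip{a}{X}|>t\}
\end{equation}
and the same with $\geq t$ on both sides. This is L\'evy's inequality in the signed case and is trivial in the positive case.

\begin{lemma}\label{marginal}
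If $X$ is admissible, then for all integers $1\leq l\leq n$ and all $0<s\leq1$,
\[
\PP\{|X_1|>\varphi(l)\}\leq4\delta/l\hspace{1.5cm}\PP\{s|X_1|>1\}\leq8\delta M(s)
\]
\end{lemma}

\begin{proof}
Let $x=l\,\PP\{|X_1|>\varphi(l)\mid y\}$. By (\ref{count}) and (\ref{growth}), $x\leq1$. Given $y$, the probability that $\max_{i\leq l}|X_i|>\varphi(l)$ is at least $1-(1-x/l)^l\geq x/2$. By (\ref{levy}) and (\ref{U}), $\EE x\leq4\delta$. For the second bound, note that $1/s=\varphi(1/M(s))$ and take $l=\lfloor1/M(s)\rfloor$. If this exceeds $n$, the probability is zero.
\end{proof}

The next lemma is the grouping argument of Montgomery-Smith \cite{MS}.

\begin{lemma}\label{groups}
In the signed case, if $y$ has $g$ disjoint groups of entries, each of Euclidean norm at least $2T/g$, then $\PP\{S_n>T\mid y\}\geq\frac12(3/32)^g$.
\end{lemma}

\begin{proof}
A Rademacher sum $Z$ with variance $\sigma^2>0$ has $\EE Z^4\leq3\sigma^4$, so the Paley--Zygmund inequality gives
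\begin{equation}\label{PZ}
\PP\{|Z|>\sigma/2\}\geq3/16
\end{equation}
The signed sum over each group therefore exceeds $T/g$ with probability at least $3/32$. The signed sum of the remaining entries is non-negative with probability at least $1/2$. Given $y$ and $\pi$, these events are independent.
\end{proof}

\subsection{Truncated sums}

Set
\[
\beta=\frac14\left(1-\frac{\kappa}{q}\right)\hspace{2cm}K=\frac{34}{\beta}
\]
The following lemma is the main step. A sum of $k$ truncated terms can be large because of a few large terms, or because of many small ones. The first possibility is controlled by (\ref{U}) at a smaller index $l$, and the second by (\ref{U}) at the index $n$. The resulting bound can be far below $\varphi(k)$.

\begin{lemma}\label{key}
Let $X$ be admissible and $m<n$. Let $m\leq l\leq k\leq n$ be integers, set $\rho=k/n$, and suppose that $l\geq k\rho^\beta$ and $t\geq\varphi(l)$. Then
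\begin{equation}\label{rare}
\rho(T/t)^\kappa\leq\rho^{3\beta}
\end{equation}
and for every set $I$ of at most $k$ indices and all $b_i\in[-1,1]$,
\[
\PP\left\{\left|\sum_{i\in I}b_iX_i\one_{\{|X_i|\leq t\}}\right|>Kt\right\}\leq\frac{\rho\delta}{100}
\]
\end{lemma}

\begin{proof}
By (\ref{growth}), $\rho(T/t)^\kappa\leq\rho(n/l)^{\kappa/q}\leq\rho^{1-(1+\beta)\kappa/q}\leq\rho^{3\beta}$. Since $|X_i|\leq T$, we may assume for the rest of the proof that $t\leq T$. Set $h=\ln(e/\rho)\geq1$. Since $l/n\geq\rho^2$, we have $l/(2en)\geq e^{-2h}$.

Let $z_1\geq z_2\geq\cdots$ be the entries of $y$ that are at most $t$, followed by zeros. Let $J$ be the largest integer in $[1,l]$ such that $z_1+\cdots+z_J\leq t$. Let $w$ be obtained from $y$ by replacing these $J$ entries, and all entries greater than $t$, with $0$. Then $|w|_\infty\leq t/J$, and the sum in the statement has absolute value at most $t+|W|$, where
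\[
W=\sum_{i\in I}b_i\varepsilon_iw_{\pi(i)}
\]
Let $u=J$ in the positive case and $u=\min\{J,10T^2/|w|_2^2\}$ in the signed case. Then $u$ is a function of $y$, and $u\geq1$.

\medskip

\noindent\underline{Claim 1:} $\EE e^{-6hu}\leq4\delta$.

\noindent\underline{Proof of Claim 1:} If $J<l$, then $z_1+\cdots+z_{J+1}>\varphi(l)$. Given $y$, these $J+1$ entries all land in the first $l$ positions with probability $\binom{l}{J+1}/\binom{n}{J+1}\geq(l/(en))^{J+1}$. Requiring also that they receive positive signs, and that the rest of $S_l$ is non-negative, gives
\[
\PP\{S_l>\varphi(l)\mid y\}\geq\frac12\left(\frac{l}{2en}\right)^{J+1}\geq\frac12e^{-4hJ}
\]
If $J=l$, then $e^{-4hJ}\leq(l/(2en))^l\leq\delta$ by (\ref{def m}), because $x\mapsto(x/(2en))^x$ decreases on $[1,n]$. Together with (\ref{U}), this gives $\EE e^{-4hJ}\leq3\delta$.

It remains to consider the event $\{u<J\}$ in the signed case. There $|w|_\infty\leq T/u$ and $|w|_2^2=10T^2/u$. Collect entries of $w$ into a group until their squares sum to at least $4T^2/u^2$, and repeat. Each group uses at most $5T^2/u^2$ of the total, so we can form $\lceil u\rceil\leq2u$ groups. By Lemma \ref{groups},
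\[
\PP\{S_n>T\mid y\}\geq\tfrac12(3/32)^{2u}\geq e^{-6u}
\]
By (\ref{U}), $\EE e^{-6u}\one_{\{u<J\}}\leq\delta$, and Claim 1 follows.

\medskip

\noindent\underline{Claim 2:} If $\lambda=\beta hu/t$, then $\EE(e^{\lambda|W|}\mid y)\leq2e^{20u}$.

\noindent\underline{Proof of Claim 2:} For $x_1,\ldots,x_n\geq1$, Maclaurin's inequality for elementary symmetric means gives
\[
\EE\prod_{i\in I}x_{\pi(i)}\leq\left(\frac1n\sum_{j=1}^nx_j\right)^k\leq\exp\left(\rho\sum_{j=1}^n(x_j-1)\right)
\]
Note that $\lambda w_j\leq\beta h$, and that $e^{2\beta h}\rho(T/t)^\kappa\leq e^{2\beta}\rho^\beta\leq2$ by (\ref{rare}). In the positive case take $x_j=e^{\lambda w_j}$, so that
\[
\rho\sum_j(x_j-1)\leq\rho\lambda Te^{\beta h}\leq ue^{2\beta h}\rho T/t\leq2u
\]
In the signed case use $e^{|v|}\leq e^v+e^{-v}$, average over the signs, and take $x_j=\cosh(\lambda w_j)$. Since $\cosh v-1\leq v^2e^v/2$ for $v\geq0$,
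\[
\rho\sum_j(x_j-1)\leq\rho\,\frac{(\beta h)^2}{2}e^{\beta h}\,\frac{u^2|w|_2^2}{t^2}\leq10ue^{2\beta h}\rho(T/t)^2\leq20u
\]
This proves Claim 2.

\medskip

By Claim 2 and Markov's inequality,
\[
\PP\{|W|>33t/\beta\mid y\}\leq2e^{20u-33hu}\leq2e^{-7h}e^{-6hu}
\]
By Claim 1 the expectation of the right side is at most $8e^{-7}\rho\delta\leq\rho\delta/100$.
\end{proof}

\subsection{From equal coefficients to general coefficients}

\begin{proposition}\label{upper}
Let $X$ be admissible and $m<n$. If $|a|_M\leq1$ and $\varphi(m)|a|_\infty\leq1$, then $\PP\{|\ip{a}{X}|>C\}\leq\delta/4$.
\end{proposition}

\begin{proof}
We may assume that $a_1\geq\cdots\geq a_n\geq0$, so that $a_i\leq1/\varphi(\max\{i,m\})$. Let $k_s=\min\{2^sm,n\}$ for $s=0,1,\ldots$, stopping when $n$ is reached. Let $I_0=[1,m]$ and $I_s=(k_{s-1},k_s]$. Then $a_i\leq2/\varphi(k_s)$ for $i\in I_s$. Set
\[
\rho_s=k_s/n\hspace{1cm}l_s=\max\{m,\lceil k_s\rho_s^\beta\rceil\}\hspace{1cm}t_s=\varphi(l_s)
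\]
Call $i\in I_s$ \emph{large} if $|X_i|>t_s$. Apply Lemma \ref{key} to each $I_s$, and note that $\sum\rho_s\leq3$. Outside an event of probability $3\delta/100$, the sum of $a_iX_i$ over indices that are not large has absolute value at most
\[
2K\sum_s\frac{\varphi(l_s)}{\varphi(k_s)}\leq2K\sum_s\left[(m/k_s)^{1/p}+(2\rho_s^\beta)^{1/p}\right]\leq C
\]
Let $Z$ be the number of large indices. For a pair $i\in I_s$, $i'\in I_{s'}$ with $i'<i$, use (\ref{pairs}), then (\ref{count}) for $i'$, and then Lemma \ref{marginal} for $i$. By (\ref{rare}),
\[
\EE\binom Z2\leq2\sum_s\frac{4\delta k_s}{l_s}\sum_{s'\leq s}\rho_{s'}\left(\frac{T}{t_{s'}}\right)^\kappa\leq8\delta\sum_s\rho_s^{-\beta}\sum_{s'\leq s}\rho_{s'}^{3\beta}\leq C\delta
\]
So $\PP\{Z>R\}\leq C\delta R^{-2}$ for every integer $R\geq1$. By Lemma \ref{marginal} again,
\[
\PP\left\{\max_ia_i|X_i|>R\right\}\leq8\delta\sum_iM(a_i/R)\leq8\delta R^{-q}
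\]
Choose $R$, depending on $p$ and $q$, so that both probabilities are at most $\delta/10$. Outside these two events the large indices contribute at most $R^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}]
If $m=n$, use $\PP\{|\ip{a}{X}|>T|a|_\infty\}\leq2\PP\{|S_n|>T\}$, which is Kahane's contraction principle in the signed case and is trivial in the positive case. If $m<n$, apply Proposition \ref{upper} to the vector $X'$ in (\ref{truncation}). By (\ref{U}) with $k=n$, together with (\ref{PZ}) in the signed case, $\PP(G^c)\leq16\delta/3$. Finally, $16/3+1/4<6$.
\end{proof}

For the reverse inequality, Lemma \ref{key} shows that a matching lower bound on $S_k$ can only be due to a single term.

\begin{proposition}\label{lower}
Let $X$ be admissible and $m<n$, and suppose that for some $D\geq1$,
\[
\PP\{|S_k|\geq\varphi(k)/D\}\geq\delta/2\hspace{1.5cm}1\leq k\leq n
\]
Set $B=2KD$ and $H=(2B^p)^{1/\beta}$. Let $a\in[0,\infty)^n$ and
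\[
I=\left\{i:\frac{2H}{n}\leq M(a_i)\leq\frac{1}{Hm}\right\}
\]
If $\sum_{i\in I}M(a_i)\geq25$, then $\PP\{|\ip{a}{X}|>1/B\}>\delta$.
\end{proposition}

\begin{proof}
Let $k$ be an integer with $Hm\leq k\leq n/H$, and set $l=\lfloor k/B^p\rfloor$ and $t=\varphi(k)/B$. Then $l\geq k/(2B^p)\geq\max\{m,k(k/n)^\beta\}$, and $t\geq\varphi(l)$ by (\ref{growth}). Since $Kt<\varphi(k)/D$, Lemma \ref{key} gives $\delta/2\leq k\,\PP\{|X_1|>t\}+\delta/100$. Hence
\begin{equation}\label{one term}
\PP\{|X_1|>\varphi(k)/B\}\geq\frac{\delta}{3k}
\end{equation}
After passing to a subset of $I$, assume that $25\leq\sum_IM(a_i)\leq26$. For $i\in I$ let $k_i=\lceil1/M(a_i)\rceil\in[Hm,n/H]$ and $E_i=\{|X_i|>\varphi(k_i)/B\}$. On $E_i$ we have $a_i|X_i|>1/B$.

Let $x=\sum_I\PP(E_i\mid y)$. By (\ref{one term}), $\EE x\geq25\delta/6$. By (\ref{count}) and (\ref{growth}),
\[
x\leq\sum_{i\in I}\frac{B^2}{k_i}\left(\frac{k_i}{n}\right)^{4\beta}\leq26B^2H^{-4\beta}\leq\frac12
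\]
By (\ref{pairs}) and Bonferroni's inequality, $\PP(\bigcup E_i\mid y)\geq x-x^2\geq x/2$. So $\PP(\bigcup E_i)>2\delta$, and the result follows from (\ref{levy}).
\end{proof}

\subsection{The restriction on the level}

\begin{proposition}\label{level prop}
If $X$ is admissible and $\PP\{|X_1|\geq\eta\}\geq\eta\delta$ for some $\eta\in(0,1)$, then $n\delta L^{\kappa-1}\leq CT^\kappa$, where $C$ may also depend on $\eta$.
\end{proposition}

\begin{proof}
Let $Z$ be the number of $i$ with $|X_i|\geq\eta$. Then $\EE Z\geq\eta n\delta$ and $Z\leq(T/\eta)^\kappa$, which settles the positive case.

In the signed case, if $\delta<1/n$ then $n\delta L\leq\ln(en)\leq CT^2$. So assume that $\delta\geq1/n$, which implies $L^2\leq CT^2$. Let $g=\lceil L/5\rceil$ and $Z_0=\max\{g,8T^2/(\eta^2g)\}$. If $Z\geq Z_0$, the entries counted by $Z$ contain $g$ disjoint groups of at least $Z/(2g)$ entries each, and each group has Euclidean norm at least $2T/g$. Lemma \ref{groups} then gives $\PP\{S_n>T\mid y\}\geq c\sqrt\delta$. By (\ref{U}), $\PP\{Z\geq Z_0\}\leq C\sqrt\delta$, and so
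\[
\eta n\delta\leq\EE Z\leq Z_0+CT^2\sqrt\delta\leq CT^2/L
\]
as required.
\end{proof}

\section{Two constructions}

Set $q_0=(1+q)/2\in(1,q)$. We say that $X$ \emph{realizes} a positively homogeneous function $F$ if for all $a$ and all $s\geq C$,
\begin{equation}\label{realize}
\PP\{|\ip{a}{X}|\geq cF(a)\}\geq2\delta\hspace{1cm}\PP\{|\ip{a}{X}|>sF(a)\}\leq C\delta s^{-q_0}
\end{equation}
Both constructions use the familiar idea of generating an Orlicz norm by a distribution whose tail is $M(1/s)$, compare \cite{GLSW,KS}.

\begin{lemma}\label{iid}
If (\ref{level}) holds, then $|\cdot|_M$ is realized by a vector with i.i.d. coordinates, with constants that may also depend on $D$.
\end{lemma}

\begin{proof}
Let $\PP\{|X_i|\geq x\}=10\delta\min\{M(1/x),1\}$ for $x>0$, with $X_i$ symmetric in the signed case. We may assume that $a_i\geq0$ and $\sum M(a_i)=1$. Then $\PP\{\max a_i|X_i|\geq1\}\geq1-e^{-10\delta}\geq4\delta$, and (\ref{levy}) gives the first half of (\ref{realize}).

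Let $s\geq1$ and $\xi_i=a_iX_i\one_{\{a_i|X_i|\leq s\}}$. For $0<x\leq s$,
\[
\sum_i\PP\{a_i|X_i|>x\}\leq10\delta\sum_iM(a_i/x)\leq10\delta(s/x)^ps^{-q}
\]
So $\ip{a}{X}=\sum\xi_i$ outside an event of probability $10\delta s^{-q}$, and integration gives $\sum\EE|\xi_i|^{p+1}\leq C\delta s^{p+1-q}$.

For fixed $v\in[1,q)$ we have $\EE|X_1|^v\leq C_v\delta$ and $(Ta_i)^v\leq1+nM(a_i)$. Therefore
\[
\sum_i\EE|\xi_i|^v\leq C_vn\delta T^{-v}
\]
In the signed case $\sum\xi_i$ has mean zero, and by $v=2$ and (\ref{level}) its variance is at most $C/L$. In the positive case, $v=1$ shows that its mean is at most $C$. With $v=\min\{q_0,2\}$, its variance is at most $Cs^{2-v}n\delta T^{-v}\leq Cs/L$. The last step uses $n\delta L\leq CT\ln(en)\leq CT^v$, which follows from (\ref{level}) if $\delta\geq1/n$ and is immediate otherwise.

The Fuk--Nagaev inequality \cite[Corollary 1.8]{Nagaev} implies that for independent centered $\zeta_i$ and $\alpha\geq2$,
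\[
\PP\left\{\left|\sum\zeta_i\right|>x\right\}\leq C_\alpha x^{-\alpha}\sum\EE|\zeta_i|^\alpha+2\exp\left(\frac{-c_\alpha x^2}{\sum\EE\zeta_i^2}\right)
\]
Take $\zeta_i=\xi_i-\EE\xi_i$, $\alpha=p+1$ and $x=s/2$. For $s\geq C$ we obtain $\PP\{|\ip{a}{X}|>s\}\leq C\delta s^{-q}+2\delta^{cs}\leq C\delta s^{-q}$.
\end{proof}

\begin{lemma}\label{net}
If $\delta\leq1/(11n)$, then $\Vert\cdot\Vert_{(m)}$ is realized by some random vector.
\end{lemma}

\begin{proof}
We construct measures $\mu_1$ and $\mu_2$ of total mass at most $1/\delta$. The distribution of $X$ is $\delta(\mu_1+\mu_2)$, completed by an atom at the origin.

Let $m_0=\max\{1,\lfloor(m-1)/4\rfloor\}$, so that $m_0\leq m\leq8m_0$. In each coordinate subspace of dimension $m_0$, choose a $1/2$-net of the dual unit ball with at most $5^{m_0}$ points. In the positive case, replace the coordinates of these points by their absolute values. Let $\mu_1$ give mass $2$ to each point. Taking the maximum over all these points $x$,
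\begin{equation}\label{net bound}
\tfrac1{16}\Vert a^{\leq m}\Vert\leq\tfrac12\Vert a^{\leq m_0}\Vert\leq\max_x|\ip{a}{x}|\leq\Vert a^{\leq m}\Vert
\end{equation}
Let $\mu_2$ be carried by the positive coordinate half-axes, and give mass $\min\{M(1/x),1/m\}$ to $[x,\infty)$ on each of them. Then
\begin{equation}\label{axes}
\mu_2\{x:|\ip{a}{x}|\geq t\}=\sum_{i=1}^n\min\{M(a_{[i]}/t),1/m\}
\end{equation}

The mass of $\mu_2$ is at most $n\leq1/(11\delta)$. If $m_0=1$, the mass of $\mu_1$ is at most $10n$. If $m_0\geq2$, let $\theta=2en/(m-1)\geq2e$. By the definition of $m$, $\theta^{m-1}<1/\delta$, so the mass of $\mu_1$ is at most
\[
2(5en/m_0)^{m_0}\leq2(10\theta)^{(m-1)/4}\leq2\delta^{-3/4}\leq\frac{10}{11\delta}
\]
where we used $1/\delta\geq11n\geq99$. In either case the total mass is at most $1/\delta$.

If $|a^{>m}|_M\leq2\Vert a^{\leq m}\Vert$, the first half of (\ref{realize}) follows from (\ref{net bound}). Otherwise take $t=|a^{>m}|_M/2$. For $i>m$ we then have $a_{[i]}/t\leq1/\varphi(m)$, so (\ref{axes}) is at least $\sum_{i>m}M(a_{[i]}/t)\geq2$.

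For the second half, let $\Vert a\Vert_{(m)}=1$ and $s>1$. By (\ref{net bound}), $\mu_1$ does not contribute. With $t=s$ and $\alpha=q_0/q<1$, (\ref{axes}) is at most
\[
\sum_{i\leq m}\min\left\{\frac{s^{-q}}{i},\frac1m\right\}+s^{-q}\leq s^{-q_0}m^{\alpha-1}\sum_{i\leq m}i^{-\alpha}+s^{-q}\leq Cs^{-q_0}
\]
which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{classification}\label{proof}}

We write $C_D$ and $c_D$ for constants that depend on $D$, $p$ and $q$.

\medskip

\noindent\underline{(C) implies (A) and (B).} If $\delta\leq1/(11n)$, use Lemma \ref{net}. Otherwise $m\leq2$, so $\Vert\cdot\Vert_{(m)}\asymp|\cdot|_M$, and we use Lemma \ref{iid}. In either case (\ref{shape}) shows that $\Vert\cdot\Vert$ is realized by some $X$. A multiple of $X$ satisfies (A). Since $q_0>1$, (\ref{poisson}) shows that a multiple of $X$ satisfies (B).

\medskip

\noindent\underline{(A) implies (C).} As in \cite{JMST,KS}, we begin by averaging. Apply to $X$ an independent random permutation and, in the signed case, independent random signs. This preserves (\ref{A}), because the norm is symmetric and both conditions are linear in the distribution of $X$. So we may assume that $X$ is invariant. It satisfies (\ref{U}), and we define $G$ and $X'$ by (\ref{truncation}).

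We need a better bound on $\PP(G^c)$ than the one used for Theorem \ref{reduction}, namely
\begin{equation}\label{bad event}
\PP(G^c)\leq3\delta/2
\end{equation}
In the positive case this follows from $|X|_1=S_n$. In the signed case let $U$ be uniform on $[-1,1]^n$ and independent of $X$. Since $\Vert U\Vert\leq T$, (\ref{A}) gives $\PP\{|\ip{U}{X}|>T\}\leq\delta$. By Ball's theorem \cite{Ball}, hyperplane sections of a cube of side $1$ have volume at most $\sqrt2$. Hence $\PP\{|\ip{U}{x}|\leq T\}\leq\sqrt2T/|x|_2$ for all $x\neq0$. So $(1-\sqrt2/5)\PP(G^c)\leq\delta$, which gives (\ref{bad event}).

By (\ref{A}) and (\ref{bad event}),
\begin{equation}\label{flat lower}
\PP\left\{|X_1'+\cdots+X_k'|\geq\frac{\varphi(k)}{5D}\right\}\geq\frac\delta2\hspace{1.5cm}1\leq k\leq n
\end{equation}
The case $k=1$ and Proposition \ref{level prop} give (\ref{level}). Condition (\ref{shape}) is trivial if $m=n$, so assume that $m<n$.

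If $|b|_M\leq1$ and $\varphi(m)|b|_\infty\leq1$, then Proposition \ref{upper} for $X'$ and (\ref{bad event}) give $\PP\{|\ip{b}{X}|>C\}\leq7\delta/4<2\delta$. Comparing with (\ref{A}) and using homogeneity, for all $b$,
\begin{equation}\label{norm upper}
\Vert b\Vert\leq CD\max\{|b|_M,\varphi(m)|b|_\infty\}
\end{equation}
For $b=a^{>m}$ we have $\varphi(m)|b|_\infty\leq\Vert a^{\leq m}\Vert$. The triangle inequality now gives $\Vert a\Vert\leq CD\Vert a\Vert_{(m)}$.

By (\ref{flat lower}), Proposition \ref{lower} applies to $X'$ with $B=10KD$ and $H=(2B^p)^{1/\beta}$. Since $|\ip{a}{X'}|\leq|\ip{a}{X}|$, comparing with (\ref{A}) shows that for $a\in[0,\infty)^n$,
\begin{equation}\label{norm lower}
\Vert a\Vert\leq\frac1B\hspace{0.6cm}\Longrightarrow\hspace{0.6cm}\sum_{i:\ 2H/n\leq M(a_i)\leq1/(Hm)}M(a_i)<25
\end{equation}
Let $a_1\geq\cdots\geq a_n\geq0$ and $\Vert a\Vert=1/B$, so that $M(a_i)\leq1/i$. The terms with $M(a_i)<2H/n$ sum to at most $2H$. The terms with $i>m$ and $M(a_i)>1/(Hm)$ have $i<Hm$, so they sum to at most $H$. Therefore $\sum_{i>m}M(a_i)\leq25+3H$, and $|a^{>m}|_M\leq C_D\Vert a\Vert$. Since also $\Vert a^{\leq m}\Vert\leq\Vert a\Vert$, (\ref{shape}) follows.

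\medskip

\noindent\underline{(B) implies (C).} For $x\geq0$, $1-e^{-x}$ lies between $\frac12\min\{1,x\}$ and $\min\{1,x\}$. After halving $X$ and doubling $D$, (\ref{poisson}) gives
\[
D^{-1}\Vert a\Vert\leq\int_0^\infty\min\left\{1,\delta^{-1}\PP\{|\ip{a}{X}|>t\}\right\}dt\leq\Vert a\Vert
\]
For $\Vert a\Vert=1$ it follows that
\begin{equation}\label{stop loss}
\PP\{|\ip{a}{X}|>1\}\leq\delta,\hspace{0.4cm}\EE(|\ip{a}{X}|-1)_+\leq\delta,\hspace{0.4cm}\EE\left(|\ip{a}{X}|-\frac1{2D}\right)_+\geq\frac{\delta}{2D}
\end{equation}
These conditions are linear in the distribution, and they are all that we use, so we may again assume that $X$ is invariant. Define $G$ and $X'$ by (\ref{truncation}).

We first prove (\ref{level}), which is trivial for $n\leq C_D$. We have $\EE(|S_n|\mid y)\geq|X|_\kappa/2$, by Khintchine's inequality in the signed case. By Jensen's inequality and (\ref{stop loss}), $\EE(|X|_\kappa/2-T)_+\leq\delta T$, and so $\EE|X|_\kappa\one_{G^c}\leq4\delta T$. For $n>C_D$ this gives
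\[
\EE|X_1|\one_{G^c}\leq4\delta Tn^{-1/\kappa}\leq4\delta n^{1/q-1/\kappa}\leq\frac{\delta}{4D}
\]
By the last part of (\ref{stop loss}),
\[
\int_{1/(2D)}^\infty\PP\{5|X_1'|>s\}ds\geq\frac{\delta}{4D}
\]
By Lemma \ref{marginal} the integrand is at most $8\delta(5/s)^q$ for $s\geq5$. As $q>1$, the range $s\leq C_D$ must contribute at least $\delta/(8D)$. So $\PP\{5|X_1'|>1/(2D)\}\geq c_D\delta$, and Proposition \ref{level prop} gives (\ref{level}).

For (\ref{shape}) we pass to (A) at a slightly lower level. Define
\[
\mu(E)=\delta^{-1}\int_0^1\PP\{sX\in E\}s^{-2}ds
\]
Then $\mu\{x:|\ip{a}{x}|>t\}=\delta^{-1}\EE(|\ip{a}{X}|/t-1)_+$. For $\Vert a\Vert=1$, this is at most $1$ when $t=1$ and at least $2$ when $t=1/(4D)$. Neither value changes if we restrict $\mu$ to $\{|x|_\infty>1/(4Dn)\}$. Since $\EE|X_i|\leq2$, the restriction has mass at most $8Dn^2/\delta$. Multiply it by $\delta'=\delta/(8Dn^2)$ and add an atom at the origin. The result satisfies (A) at level $\delta'$ with constant $4D$. By the previous implication, (\ref{shape}) holds with $m'=m(n,\delta')$ in place of $m$.

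We check that $m\leq m'\leq C_Dm$, for which we may assume that $m<n$. The function $f(x)=x\ln(2en/x)$ increases on $[1,n]$, and $f(m)\geq\max\{L,\ln(2en)\}$. So $\ln(1/\delta')\leq C_Df(m)$. The assertion follows because $f(jm)\geq j(1+\ln j)^{-1}f(m)$ whenever $1\leq j\leq n/m$. Finally,
\[
\Vert a^{\leq m}\Vert\leq\Vert a^{\leq m'}\Vert\leq C_D\Vert a^{\leq m}\Vert
\]
by the triangle inequality, and
\[
|a^{>m'}|_M\leq|a^{>m}|_M\leq2\max\left\{|a^{>m'}|_M,\varphi(m')a_{[m]}\right\}\leq C_D\Vert a\Vert_{(m')}
\]
So $\Vert\cdot\Vert_{(m)}$ and $\Vert\cdot\Vert_{(m')}$ are equivalent, and (\ref{shape}) holds as stated.

\section{Proof of Corollary \ref{lorentz}}

Here $M(s)=s^q$, $p=q$, and constants may depend on $q$ and $r$. Let $\Vert\cdot\Vert$ be a symmetric norm that is equivalent to $\Vert\cdot\Vert_{q,r}$ and agrees with $|\cdot|_q$ on $\{0,1\}^n$. Set $\ell=\ln(en/m)$. Since $\delta\leq1/(11n)$, we have $m\geq2$. If $m<n$ then $L\asymp m\ell$, and if $m=n$ then $L\geq cn$. In both cases $\ell\asymp\ln(e+n/L)$, so we must show that the least distortion has order $\ell^{|1/q-1/r|}$.

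Write $x_s=2^{s/q}a_{[2^s]}$ for integers $s$ with $1\leq2^s\leq n$. Grouping coordinates dyadically,
\[
\Vert a\Vert\asymp|x|_r\hspace{1.5cm}\Vert a\Vert_{(m)}\asymp|(x_s)_{2^s\leq m}|_r+|(x_s)_{2^s>m}|_q
\]
At most $C\ell$ indices have $2^s>m$. By H\"older's inequality, the largest and smallest values of $\Vert a\Vert/\Vert a\Vert_{(m)}$ differ by a factor of at most $C\ell^{|1/q-1/r|}$. Lemma \ref{net} gives the upper bound.

For the lower bound, suppose that (A) holds with constant $D$. We may assume that $\ell$ is large, so that $m<n$, and that $D\leq\ell$. Take $a_i=\max\{i,m\}^{-1/q}$. Then
\[
\Vert a\Vert\asymp\ell^{1/r}\hspace{1.2cm}|a|_q\asymp\ell^{1/q}\hspace{1.2cm}\varphi(m)|a|_\infty=1
\]
By (\ref{norm upper}), $D\geq c\ell^{1/r-1/q}$, which settles the case $r\leq q$.

For $r>q$, let $\tau=(\ell/100)^{1/q}\geq1$, and let $B=10KD$ and $H$ be as in Section \ref{proof}. Since $D\leq\ell$, we have $\ln H\leq C\ln\ell$. If $Hm\leq i\leq n/(2H\tau^q)$, then $M(a_i/\tau)=1/(i\tau^q)$ lies between $2H/n$ and $1/(Hm)$. These terms sum to at least
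\[
\tau^{-q}(\ell-C\ln\ell)\geq25
\]
By (\ref{norm lower}), $\Vert a\Vert/\tau>1/(10KD)$, and therefore $D\geq c\ell^{1/q-1/r}$.

\end{document}
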